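# MIMO Z-Interference Channels: Sum-Rate Capacity Under the Worst Cross Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sum-rate capacity of a multiple-input multiple-output Gaussian Z-interference channel is minimized exactly over all cross-channel matrices, with the direct channels fixed and all matrices known at all terminals. For any numbers of antennas, and under covariance, total-power or per-antenna constraints, the minimum is the sum-rate capacity of a multiple-access channel obtained by rotating one direct link onto the other. Zero-forcing with time sharing achieves this value on every cross channel. A multiple-access channel also gives the exact minimum of every weighted sum rate that favors the interfering user. This range of weights cannot be enlarged.

## I. INTRODUCTION

Exact capacity results for the multiple-input multiple-output (MIMO) Z-interference channel (ZIC) require special conditions on the channel matrices. Shang, Chen, Kramer and Poor [1], [2] found the capacity region under very strong and aligned strong interference, and the sum-rate capacity under noisy interference. Further sufficient conditions were given in [3]–[5]. For arbitrary matrices, the capacity region is known to within a gap that grows with the number of antennas [6], [7].

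We study the model of [1],

$$y_1=H_1x_1+Fx_2+z_1,\qquad y_2=H_2x_2+z_2, \tag{1}$$

where user $k$ has $t_k$ transmit and $r_k$ receive antennas, $z_k\sim\mathcal{CN}(0,I)$, and all terminals know $H_1$, $H_2$ and $F$. For a code of length $n$, let $S_k=\frac1n\sum_jE[x_{kj}x_{kj}^\dagger]$. The set $\mathcal P$ of admissible pairs $(S_1,S_2)$ is given by one of

$$S_k\preceq\bar S_k, \tag{2}$$

$$\operatorname{tr}S_k\le P_k, \tag{3}$$

$$(S_k)_{ii}\le P_{ki},\quad i=1,\dots,t_k. \tag{4}$$

The total-power constraint (3) may also be imposed on each symbol separately. We assume $\bar S_k\succ0$ and positive powers, since otherwise the input can be restricted to a subspace. Rates are in nats, $|\cdot|$ is the determinant, and eigenvalues $\lambda_i(\cdot)$ are in decreasing order.

The aligned strong and noisy conditions of [1, Theorems 2 and 3] amount to $F^\dagger F\succeq H_2^\dagger H_2$ and $F^\dagger F\preceq H_2^\dagger H_2$. Every scalar channel satisfies one of them, and its sum-rate capacity is smallest where both hold [8], [9]. A matrix $F$ may satisfy neither. It can be too strong to ignore in one direction and too weak to decode in another, and one might expect such an $F$ to do the most harm. We therefore ask: *for given direct channels, which cross channel is the worst, and what rate does it leave?*

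We answer this question exactly, without evaluating the capacity for general $F$. The closest earlier worst-case results that we know of concern a single link, with interference modeled as Gaussian noise of limited power [10] or with a bounded error in the channel matrix [11]. Here the interference may be arbitrarily strong, and both users may use any codes.

Section II states the results, Section III proves them, Section IV gives examples, and Section V concludes.

## II. MAIN RESULTS

Let $C_\mu(F)$ be the maximum of $R_1+\mu R_2$ over the capacity region of (1). Put $m=\max(r_1,r_2)$, and append zero rows so that all channel matrices have $m$ rows. For an $m\times m$ unitary matrix $U$, let $F_U$ be the cross channel formed by the first $r_1$ rows of $UH_2$. By *zero-forcing* we mean that transmitter 2 signals in a subspace $\mathcal V$, receiver 1 projects onto a subspace orthogonal to $F\mathcal V$, and both users employ single-user codes.

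*Theorem 1:* For any $H_1,H_2$, any of the constraints (2)–(4), and any $\mu\ge1$,

$$\min_F C_\mu(F)=\min_{U\text{ unitary}}V_\mu(U), \tag{5}$$

where

$$V_\mu(U)=\max_{(S_1,S_2)\in\mathcal P}\Big[\log\big|I+H_1S_1H_1^\dagger+UH_2S_2H_2^\dagger U^\dagger\big|+(\mu-1)\log\big|I+H_2S_2H_2^\dagger\big|\Big].$$

If $U$ minimizes the right side of (5), then $F_U$ minimizes the left side. For $\mu=1$, zero-forcing with time sharing achieves the value (5) for every $F$.

The quantity $V_\mu(U)$ is the weighted sum-rate capacity of the multiple-access channel (MAC) with matrices $H_1$ and $UH_2$. If $r_1\ge r_2$, then $F_U^\dagger F_U=H_2^\dagger H_2$. In that case a worst cross channel lies where the two regimes of [1] meet, and no channel outside them is worse.

Remark 1: The coding scheme depends on $F$. Theorem 1 is not a statement about transmitters that do not know the cross channel.

Under a total-power constraint the rotation can be found explicitly. For nonnegative gains $a_i,b_i$ and powers $p_i,q_i$, consider the rate pair

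$$R_1=\sum_i\log\Big(1+\frac{a_ip_i}{1+b_iq_i}\Big),\qquad R_2=\sum_i\log(1+b_iq_i), \tag{6}$$

and let $\Phi_\mu(p,q)$ denote its weighted sum $R_1+\mu R_2$.

*Theorem 2:* Assume (3). Write $H_1H_1^\dagger=U_1\operatorname{diag}(a_i)U_1^\dagger$ and $H_2H_2^\dagger=U_2\operatorname{diag}(b_i)U_2^\dagger$, with $U_1,U_2$ unitary and both sequences in decreasing order. If $\sum p_i\le P_1$ and $\sum q_i\le P_2$, then (6) is achievable for every $F$. For $\mu\ge1$,

$$\min_FC_\mu(F)=\max_{\sum p_i\le P_1,\ \sum q_i\le P_2}\ \sum_i\big[\log(1+a_ip_i+b_iq_i)+(\mu-1)\log(1+b_iq_i)\big]. \tag{7}$$

The single matrix $F_U$ with $U=U_1U_2^\dagger$ attains the minimum for all $\mu\ge1$.

The worst cross channel thus places the $i$th strongest mode of user 2 on the $i$th strongest mode of user 1, with the gain that it has at its own receiver. The right side of (7) is a concave maximization. For $\mu=1$ it is symmetric in the users, so the worst-case sum rate does not depend on which user causes the interference.

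Under a covariance constraint we obtain a closed form, even when the strength of the cross channel is limited.

*Theorem 3:* Assume (2), and let $\alpha_i=\lambda_i(H_1\bar S_1H_1^\dagger)$ and $\beta_i=\lambda_i(H_2\bar S_2H_2^\dagger)$. Given $\infty\ge\gamma_1\ge\dots\ge\gamma_m\ge0$, let $\mathcal F$ be the set of $F$ with $\lambda_i(F\bar S_2F^\dagger)\le\gamma_i$ for all $i$. The pair

$$R_1^\circ=\sum_i\log\Big(1+\frac{\alpha_i}{1+\min(\beta_i,\gamma_i)}\Big),\qquad R_2^\circ=\sum_i\log(1+\beta_i)$$

is achievable for every $F\in\mathcal F$, and $\min_{F\in\mathcal F}C_\mu(F)=R_1^\circ+\mu R_2^\circ$ for $\mu\ge1$. In particular,

$$\min_FC_1(F)=\sum_i\log(1+\alpha_i+\beta_i). \tag{8}$$

If $H_1$ and $H_2$ are invertible $m\times m$ matrices and $\mu\ge1$, then every minimizer of $C_\mu$ over all $F$ satisfies $F^\dagger F=H_2^\dagger H_2$.

Remark 2: The main step behind Theorems 1–3 is Lemma 5 below. For any $F$ and $S_2$, user 2 can send at its full rate $\log|I+H_2S_2H_2^\dagger|$ while costing user 1 no more than a Gaussian noise whose covariance has the eigenvalues of $H_2S_2H_2^\dagger$. The cross channel affects only the eigenvectors of this noise.

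The last theorem shows that the condition $\mu\ge1$ is needed.

*Theorem 4:* Assume (2), let $H_1$ and $H_2$ be invertible $m\times m$ matrices, and let $0<\mu<1$. For every unitary $U$ and all $s<1$ sufficiently close to 1,

$$C_\mu(\sqrt s\,UH_2)<C_\mu(UH_2).$$

## III. PROOFS OF THE MAIN RESULTS

### A. Preliminaries

In this subsection we append further zero rows and columns so that all matrices are square, and again call their size $m$. This adds only modes of zero gain. Given $S_1$, write

$$Q=H_1S_1H_1^\dagger,\qquad \ell(X)=\log|I+Q+X|-\log|I+X|.$$

The function $\ell$ is nonincreasing in the semidefinite order.

*Lemma 1:* [12], [13] Let $0\preceq S_p\preceq S_2$. With input covariances $S_1,S_2$, every rate pair satisfying the following inequalities is achievable:

$$\begin{aligned}R_1&\le\ell(FS_pF^\dagger),\qquad R_2\le\log|I+H_2S_2H_2^\dagger|,\\ R_1+R_2&\le\log|I+Q+FS_2F^\dagger|-\log|I+FS_pF^\dagger|+\log|I+H_2S_pH_2^\dagger|.\end{aligned} \tag{9}$$

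This is the Han–Kobayashi region with Gaussian inputs, private covariance $S_p$ for user 2, and no common message for user 1.

For $X,Y\succ0$, define

$$d(X,Y)=\sum_i\log^+\lambda_i(Y^{-1}X),\qquad \log^+=\max(\log,0).$$

*Lemma 2:* Let $X,Y,Z\succ0$.

(a) The product of the $k$ largest eigenvalues of $Y^{-1}X$ is the maximum of $|A^\dagger XA|/|A^\dagger YA|$ over $m\times k$ matrices $A$ of rank $k$. Hence $d$ is invariant under simultaneous congruence, and $d(X,Z)\le d(X,Y)+d(Y,Z)$.

(b) $d(X,Y)\ge\log|X|-\log|Y|$, with equality if $X\succeq Y$.

(c) $d(X+M,Y+M)\le d(X,Y)$ for $M\succeq0$. The inequality is strict if $M\succ0$ and $d(X,Y)>0$.

(d) $d(X,Y)\ge\sum_i\log^+\big(\lambda_i(X)/\lambda_i(Y)\big)$.

(e) $|X+M|\ge\prod_i\big(\lambda_i(X)+\lambda_i(M)\big)$ for $M\succeq0$.

*Proof:* Part (a) follows from eigenvalue interlacing, and (b) is immediate. Adding the same nonnegative number to the numerator and denominator of a positive ratio moves it toward 1, so (c) follows from the Courant–Fischer theorem. Part (d) follows from the Gel'fand–Naimark theorem [14, Ch. III], by which $(\log\lambda_i(X)-\log\lambda_i(Y))_i$ is majorized by $(\log\lambda_i(Y^{-1}X))_i$. Part (e) is Fiedler's inequality [15]. ∎

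In the next two lemmas, $B$ is diagonal with nonnegative, nonincreasing entries, and $T$ is upper triangular.

*Lemma 3:* $d(I+B,I+TT^\dagger)\le d(I+B,I+T^\dagger T)$.

*Proof:* We allow $T$ to be block upper triangular, with one block for each distinct diagonal entry of $B$, and use induction on the number of blocks. If there is one block, then $B$ is a multiple of $I$ and equality holds.

Otherwise write $B=B_1\oplus tI$, where $t$ is the smallest diagonal entry, and let $t'>t$ be the smallest diagonal entry of $B_1$. Partition $T$ accordingly, with last diagonal block $D$. Multiplying $T$ on either side by a unitary matrix of the form $I\oplus A$ changes neither side of the claim. We may therefore take $D$ diagonal and nonnegative. Put

$$\rho^2=\frac{1+t'}{1+t},\qquad \Delta=I+D^2,\qquad D'=(\rho^2\Delta-I)^{1/2}\succeq D,$$

$$T=\begin{bmatrix}T_1&T_2\\0&D\end{bmatrix},\quad T'=\begin{bmatrix}T_1&\rho T_2\\0&D'\end{bmatrix},\quad B'=B_1\oplus t'I,\quad Z=I\oplus\rho I.$$

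Then

$$I+B'=Z(I+B)Z,\qquad I+T'^\dagger T'=Z(I+T^\dagger T)Z. \tag{10}$$

For complex diagonal $\Theta$, define

$$L(\Theta)=\begin{bmatrix}(I+T_1T_1^\dagger+T_2\Delta^{-1}T_2^\dagger)^{1/2}&T_2\Theta\Delta^{-1/2}\\0&\Delta^{1/2}\end{bmatrix},\qquad Y(\Theta)=L(\Theta)L(\Theta)^\dagger.$$

Multiplying out gives $Y(D)=I+TT^\dagger$ and $ZY(D')Z=I+T'T'^\dagger$. In terms of operator norms of exterior powers,

$$\exp\big[\tfrac12d(I+B,Y(\Theta))\big]=\max_{0\le k\le m}\big\|\wedge^k\big(L(\Theta)^{-1}(I+B)^{1/2}\big)\big\|.$$

The matrix $L(\Theta)^{-1}$ is affine in $\Theta$. By the maximum modulus principle, the maximum of this expression over $|\Theta_{jj}|\le D'_{jj}$ is attained at some $\Theta=D'A$ with $A$ diagonal and unitary. There $Y(\Theta)=(I\oplus A)^\dagger Y(D')(I\oplus A)$, and $I\oplus A$ commutes with $B$. Hence

$$d(I+B,Y(D))\le d(I+B,Y(D'))=d(I+B',I+T'T'^\dagger)\le d(I+B',I+T'^\dagger T'),$$

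where the last step is the induction hypothesis. By (10), the right side equals $d(I+B,I+T^\dagger T)$. ∎

*Lemma 4:* There is a matrix $K$ with $0\preceq K\preceq I$ such that $TKT^\dagger\preceq B$ and

$$\log|I+KB|-\log|I+TKT^\dagger|\ge d(I+B,I+TT^\dagger). \tag{11}$$

*Proof:* By continuity and compactness we may assume $B\succ0$.

*Step 1.* For $G\succeq0$, we show that

$$\max_{0\preceq K\preceq I}\big[\log|I+KB|-\log|I+KG|\big]=d(I+B,I+G), \tag{12}$$

and that the matrices $E=K(I+GK)^{-1}$ arising from maximizers form a convex set. The value (12) is the MIMO secrecy capacity formula of [16]. We rederive it to obtain the convexity.

For $K\succ0$ we have $E^{-1}=K^{-1}+G$. Thus $L=(I+G)^{1/2}E(I+G)^{1/2}$ ranges over $0\preceq L\preceq I$. Decompose

$$\Lambda=(I+G)^{-1/2}(B-G)(I+G)^{-1/2}\succ-I$$

into positive and negative parts, $\Lambda=\Lambda_+-\Lambda_-$. Since $I+BK=(I+(B-G)E)(I+GK)$, the objective in (12) equals

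$$\log|I+L^{1/2}\Lambda L^{1/2}|\le\log|I+\Lambda_+^{1/2}L\Lambda_+^{1/2}|\le\log|I+\Lambda_+|=d(I+B,I+G).$$

Equality holds exactly when $L\Lambda_-=0$ and $(I-L)\Lambda_+=0$. These conditions are affine in $E$, and the projection onto the range of $\Lambda_+$ satisfies them.

*Step 2.* For $\Gamma\succeq I$, let $\Psi(\Gamma)$ be the maximum over $0\preceq K\preceq I$ of

$$f(\Gamma,K)=\log|I+KB|-\log|I+\Gamma TKT^\dagger|+\log|I+\Gamma B|-\log|I+B|.$$

Write $\Gamma=\Omega^\dagger\Omega$ with $\Omega$ upper triangular. Then $\Omega^{-1}$ is an upper triangular contraction. If $\Pi_k$ projects onto the first $k$ coordinates, it follows that $\Omega^{-1}\Pi_k\Omega^{-\dagger}\preceq\Pi_k$. Since $B$ is a nonnegative combination of the $\Pi_k$, we get $B\preceq\Omega B\Omega^\dagger$. Therefore

$$\begin{aligned}\Psi(\Gamma)&\overset{(a)}=d(I+\Omega B\Omega^\dagger,I+B)+d\big(I+B,I+(\Omega T)^\dagger\Omega T\big)\\&\overset{(b)}\ge d(I+\Omega B\Omega^\dagger,I+\Omega TT^\dagger\Omega^\dagger)\\&=d(\Gamma^{-1}+B,\Gamma^{-1}+TT^\dagger)\\&\overset{(c)}\ge d(I+B,I+TT^\dagger).\end{aligned} \tag{13}$$

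Here (a) uses (12) and Lemma 2(b), (b) uses Lemma 3 for $\Omega T$ and the triangle inequality, and (c) uses Lemma 2(c) with $M=I-\Gamma^{-1}$.

*Step 3.* Since $\Psi(\Gamma)\ge f(\Gamma,0)\to\infty$ as $\|\Gamma\|\to\infty$, the function $\Psi$ has a minimizer $\Gamma\succeq I$, which we fix. With $J=TKT^\dagger$, the gradient of $f$ in its first argument is

$$\Xi=B(I+\Gamma B)^{-1}-J(I+\Gamma J)^{-1}.$$

Here $J(I+\Gamma J)^{-1}=TET^\dagger$, with $E$ as in Step 1 for $G=T^\dagger\Gamma T$. The gradients at the maximizers $K$ therefore form a compact convex set.

By Danskin's formula for the directional derivative of a maximum, each $\Gamma'\succeq I$ satisfies $\operatorname{tr}\,\Xi(\Gamma'-\Gamma)\ge0$ for some $\Xi$ in this set. By the minimax theorem, one $\Xi$ works for all $\Gamma'$. For the corresponding maximizer $K$,

$$\Xi\succeq0,\qquad(\Gamma-I)\Xi=0. \tag{14}$$

We use these conditions as in channel enhancement [17]. For $X\succeq0$,

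$$X(I+\Gamma X)^{-1}=\Gamma^{-1}-\Gamma^{-1}(\Gamma^{-1}+X)^{-1}\Gamma^{-1},$$

$$\frac{|I+X|}{|I+\Gamma X|}=\big|I-(\Gamma-I)X(I+\Gamma X)^{-1}\big|.$$

The first identity and (14) give $J\preceq B$. The second identity and (14) give $|I+J|/|I+\Gamma J|=|I+B|/|I+\Gamma B|$. Thus the left side of (11) equals $f(\Gamma,K)=\Psi(\Gamma)$, and (13) completes the proof. ∎

Any $S_2$ can be factored as $S_2=WW^\dagger$ so that $B=W^\dagger H_2^\dagger H_2W$ is diagonal with nonincreasing entries. Take a QR decomposition $FW=OT$, with $O$ unitary, and define

$$N=OBO^\dagger. \tag{15}$$

*Lemma 5:* There is an $S_p$ with $0\preceq S_p\preceq S_2$ and $FS_pF^\dagger\preceq N$ such that, for every $S_1$, the sum-rate bound in (9) is at least

$$\log|I+Q+FS_2F^\dagger|+d(I+N,I+FS_2F^\dagger)\ge\log|I+Q+N|. \tag{16}$$

Consequently $(R_1,R_2)=(\ell(N),\log|I+B|)$ satisfies (9).

*Proof:* Take $S_p=WKW^\dagger$ with $K$ from Lemma 4. Then $FS_pF^\dagger=OTKT^\dagger O^\dagger\preceq N$, and (11) gives the left side of (16). The inequality in (16) follows from Lemma 2(c) with $M=Q$ and Lemma 2(b). Finally, $\ell(FS_pF^\dagger)\ge\ell(N)$ and $|I+N|=|I+B|$. ∎

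The next lemma chooses $S_2$ so that the eigenvectors of $N$ are favorable to user 1.

*Lemma 6:* Let $a_i=\lambda_i(H_1H_1^\dagger)$, $b_i=\lambda_i(H_2H_2^\dagger)$ and $p_i,q_i\ge0$. For every $F$, with total powers at most $\sum p_i$ and $\sum q_i$:

(a) the pair (6) satisfies (9) for some $S_1,S_2,S_p$;

(b) zero-forcing with time sharing achieves the sum rate $\Phi_1(p,q)$.

*Proof:* After unitary changes of basis, $H_1=\operatorname{diag}(\sqrt{a_i})$ and $H_2=\operatorname{diag}(\sqrt{b_i})$. We may assume that all $a_i,b_i$ are positive and all leading principal minors of $F$ are nonzero. In (a) we may also assume $p_i,q_i>0$. The general case follows by taking limits, since the covariances and subspaces constructed below lie in compact sets.

The LU decomposition of $F$ provides bases $(u_i)$ and $(v_i)$ with

$$u_i,v_i\in\operatorname{span}(e_1,\dots,e_i),\qquad u_i^\dagger Fv_j=0\quad(i\ne j), \tag{17}$$

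where $(e_i)$ is the standard basis. We use the following form of the Courant–Fischer theorem.

(∗) Let $X$ be Hermitian and let the vectors $w_i$ be linearly independent. Suppose each $w_i$ lies in the sum of the eigenspaces of $X$ with eigenvalues at least $\xi_i$. Then the ordered eigenvalues of the compression of $X$ to $\operatorname{span}(w_i)$ are at least the ordered $\xi_i$. The same holds with "at most" in both places.

Indeed, the $k$ vectors with the largest $\xi_i$ span a subspace on which the Rayleigh quotient is at least the $k$th largest $\xi_i$.

(a) Put $\beta_i=b_iq_i$, and choose a permutation $\pi$ so that $B=\operatorname{diag}(\beta_{\pi(k)})$ is nonincreasing. Apply Gram–Schmidt orthonormalization to $H_2v_{\pi(1)},\dots,H_2v_{\pi(m)}$ to get $g_1,\dots,g_m$. Set

$$W=H_2^{-1}[g_1,\dots,g_m]B^{1/2},\qquad S_2=WW^\dagger.$$

Then $W^\dagger H_2^\dagger H_2W=B$. By (∗), applied to $H_2^{-2}$ and the vectors $H_2v_i$,

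$$\sum_{k\le j}g_k^\dagger H_2^{-2}g_k\le\sum_{k\le j}1/b_{\pi(k)},\qquad j=1,\dots,m.$$

Summation by parts against the nonincreasing sequence $\beta_{\pi(k)}$ gives

$$\operatorname{tr}S_2=\sum_k\beta_{\pi(k)}\,g_k^\dagger H_2^{-2}g_k\le\sum_iq_i.$$

Define $N$ by (15). For each $j$, the first $j$ columns of $O$ span the same space as $Fv_{\pi(1)},\dots,Fv_{\pi(j)}$. By (17), $u_{\pi(k)}$ is orthogonal to the first $k-1$ columns. So each $u_i$ lies in the sum of the eigenspaces of $N$ with eigenvalues at most $\beta_i$. It also lies in the sum of the eigenspaces of $H_1H_1^\dagger$ with eigenvalues at least $a_i$.

Let $\eta_j=\lambda_j\big(H_1^\dagger(I+N)^{-1}H_1\big)$, and let $\mathcal I$ be any set of $k$ indices. Apply Lemma 2(a) with the columns of $A$ an orthonormal basis of $\operatorname{span}(u_i:i\in\mathcal I)$. By (∗),

$$\eta_1\cdots\eta_k\ge\frac{|A^\dagger H_1H_1^\dagger A|}{|A^\dagger(I+N)A|}\ge\prod_{i\in\mathcal I}\frac{a_i}{1+\beta_i}. \tag{18}$$

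Let $p_{[j]}$ be the $j$th largest of the $p_i$, and let user 1 put power $p_{[j]}$ on the eigenvector belonging to $\eta_j$. By (18), the numbers $\log(\eta_jp_{[j]})$ weakly majorize the numbers $\log(a_ip_i/(1+\beta_i))$. Since $\log(1+e^x)$ is convex and increasing,

$$\ell(N)=\sum_j\log(1+\eta_jp_{[j]})\ge\sum_i\log\Big(1+\frac{a_ip_i}{1+b_iq_i}\Big).$$

Lemma 5 now gives (a).

(b) For any index set $\mathcal I$, let receiver 1 project onto $\operatorname{span}(u_i:i\in\mathcal I)$, and let transmitter 2 signal in $\operatorname{span}(v_j:j\notin\mathcal I)$. By (17), no interference remains. By (∗), user 1 has modes with gains at least $a_i$, $i\in\mathcal I$, and user 2 has modes with gains at least $b_j$, $j\notin\mathcal I$.

Put $\sigma_i=a_ip_i+b_iq_i$ and $\tau_i=a_ip_i/\sigma_i$, leaving modes with $\sigma_i=0$ unused. Time-share among the sets $\mathcal I$ so that $i\in\mathcal I$ for a fraction $\tau_i$ of the time. User 1 spends power $p_i/\tau_i$ on mode $i$ when $i\in\mathcal I$, and user 2 spends $q_i/(1-\tau_i)$ on it otherwise. Mode $i$ then carries at least $\log(1+\sigma_i)$ at all times, and the average powers are as required. ∎

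### B. Proof of Theorem 1

We first show that, for $\mu\ge1$,

$$C_\mu(F_U)\le V_\mu(U). \tag{19}$$

Give receiver 1 all $m$ rows of $UH_2$. After decoding its message, it can subtract $H_1x_1$ and multiply by $U^\dagger$ to obtain a statistical copy of $y_2$. As in [8], it can therefore decode both messages. Fano's inequality and the maximum-entropy bound give, for a single pair $(S_1,S_2)\in\mathcal P$,

$$R_1+R_2\le\log|I+Q+UH_2S_2H_2^\dagger U^\dagger|,\qquad R_2\le\log|I+H_2S_2H_2^\dagger|.$$

This proves (19). The function $V_\mu$ is continuous, so it has a minimum $V^*$. It remains to achieve $V^*$ for an arbitrary $F$.

Let $\mathcal K$ be the convex hull of all triples $(S_1',S_2',v')$ such that Lemma 1 achieves $R_1+\mu R_2\ge v'$ with covariances at most $S_1',S_2'$. For $\mu=1$, define $\mathcal K$ using zero-forcing schemes instead. Let $v_0$ be the supremum of $v'$ over the triples in $\mathcal K$ with $(S_1',S_2')\in\mathcal P$. Time sharing achieves $v_0$.¹

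Fix $v>v_0$. The convex sets $\mathcal K$ and $\mathcal P\times\{v\}$ are disjoint. Hence there are Hermitian $M_1,M_2$ and a real $\kappa$, not all zero, such that

$$\kappa v'-\sum_k\operatorname{tr}M_kS_k'\le\kappa v-\sum_k\operatorname{tr}M_kS_k \tag{20}$$

for all $(S_1',S_2',v')\in\mathcal K$ and $(S_1,S_2)\in\mathcal P$. Since $S_k'$ can be increased and $v'$ decreased within $\mathcal K$, we have $M_k\succeq0$ and $\kappa\ge0$. If $\kappa=0$, then taking $S_k'=0$ and $S_k\succ0$ forces $M_1=M_2=0$. So we may take $\kappa=1$.

For $\epsilon>0$, put $\tilde M_k=M_k+\epsilon I$ and use $\tilde M_k^{1/2}x_k$ as the input of user $k$. The direct channels become $\tilde H_k=H_k\tilde M_k^{-1/2}$, and the total powers become $\operatorname{tr}\tilde M_kS_k$. Define $a_i,b_i$ and $U=U_1U_2^\dagger$ from $\tilde H_1,\tilde H_2$ as in Theorem 2.

Let $(S_1,S_2)\in\mathcal P$ attain $V_\mu(U)$, and let $p_i,q_i$ be the powers of the new inputs along the right singular vectors of $\tilde H_1,\tilde H_2$. Hadamard's inequality gives

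$$V_\mu(U)\le\Phi_\mu(p,q),\qquad\sum p_i\le\operatorname{tr}\tilde M_1S_1,\qquad\sum q_i\le\operatorname{tr}\tilde M_2S_2. \tag{21}$$

By Lemma 6, $\mathcal K$ contains a triple with $v'=\Phi_\mu(p,q)$ and $\operatorname{tr}\tilde M_kS_k'\le\operatorname{tr}\tilde M_kS_k$. Substituting it in (20) gives

$$V^*\le v'\le v+\epsilon(\operatorname{tr}S_1+\operatorname{tr}S_2).$$

Since $\mathcal P$ is bounded, letting $\epsilon\to0$ and then $v\downarrow v_0$ gives $V^*\le v_0\le C_\mu(F)$. ∎

¹ For a per-symbol constraint, use rational time fractions and apply the same unitary discrete Fourier transform across the time slots at both transmitters. The receivers invert it. The slots carry independent zero-mean signals, so every transmitted symbol has the average covariance.

### C. Proof of Theorem 2

Lemma 6(a) shows that (6) is achievable for every $F$, so $C_\mu(F)$ is at least the right side of (7). For $U=U_1U_2^\dagger$, the reverse inequality for $F_U$ follows from (19) and from (21) with $\tilde M_k=I$. ∎

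### D. Proof of Theorem 3

Apply Lemma 5 with $S_k=\bar S_k$, so that $\lambda_i(N)=\beta_i$. Put $X=F\bar S_2F^\dagger$ and $\xi_i=\lambda_i(X)\le\gamma_i$. The matrix $FS_pF^\dagger$ is at most $N$ and at most $X$, so its $i$th eigenvalue is at most $\min(\beta_i,\gamma_i)$. Lemma 2(e) then gives $\ell(FS_pF^\dagger)\ge R_1^\circ$.

By Lemma 2(d) and (e), the left side of (16) is at least

$$\sum_i\Big[\log(1+\alpha_i+\xi_i)+\log^+\frac{1+\beta_i}{1+\xi_i}\Big]\ge\sum_i\Big[\log(1+\beta_i)+\log\Big(1+\frac{\alpha_i}{1+\min(\beta_i,\xi_i)}\Big)\Big].$$

This is at least $R_1^\circ+R_2^\circ$. Hence $(R_1^\circ,R_2^\circ)$ satisfies (9).

For the converse, choose receiver bases in which both matrices $H_k\bar S_kH_k^\dagger$ are diagonal and nonincreasing. Take $F=DH_2$, where $D$ is diagonal with entries in $[0,1]$, $D_{ii}^2\beta_i=\min(\beta_i,\gamma_i)$ for $i\le r_1$, and $D_{ii}=0$ for $i>r_1$. Then $F\in\mathcal F$.

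By [2, Theorem 5], if $F$ is a contraction times $H_2$, the sum-rate capacity under (2) is $\ell(F\bar S_2F^\dagger)+\log|I+H_2\bar S_2H_2^\dagger|$, with $S_1=\bar S_1$. For our $F$ this equals $R_1^\circ+R_2^\circ$. Since $R_2\le R_2^\circ$ always holds, $C_\mu(F)\le R_1^\circ+\mu R_2^\circ$.

Finally, let $H_1,H_2$ be invertible and all $\gamma_i=\infty$. Then $Q\succ0$ and $N\succ0$. Suppose $X\ne N$. We claim that (16) is strict. If $N\preceq X$, then $|I+Q+X|>|I+Q+N|$. Otherwise $d(I+N,I+X)>0$, and Lemma 2(c) is strict.

Replace $S_p$ by $(1-\epsilon)S_p$. For small $\epsilon>0$, the sum-rate bound in (9) still exceeds $\log|I+Q+N|$. The bound on $R_1$ is now at least $\ell((1-\epsilon)N)>\ell(N)$. So some $R_1>\ell(N)\ge R_1^\circ$ is achievable together with $R_2^\circ$, and $F$ is not a minimizer.

A minimizer therefore has $X=N$, that is, $TT^\dagger=B$. Then $B^{-1/2}T$ is unitary and triangular, hence diagonal, and $T^\dagger T=B$. Since $W$ is invertible, $F^\dagger F=H_2^\dagger H_2$. ∎

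### E. Proof of Theorem 4

We adapt the corner-point argument of Polyanskiy and Wu [18]. Let $Q=H_1\bar S_1H_1^\dagger$, $X=UH_2\bar S_2H_2^\dagger U^\dagger$ and $\bar R=\log|I+Q|$. By [1, Theorem 2], the capacity region for $F=UH_2$ is that of the MAC, so

$$C_\mu(UH_2)=(1-\mu)\bar R+\mu\log|I+Q+X|. \tag{22}$$

Now take $F=\sqrt s\,UH_2$ with $\frac12\le s<1$. Below, $c_1,c_2$ are constants independent of $s$, $n$ and the code. By Fano's inequality it suffices to bound $R_1+\mu R_2$ for $R_k=\frac1nI(x_k^n;y_k^n)$.

Let $w$ and $u$ be the length-$n$ sequences with entries $UH_2x_{2j}$ and $H_1x_{1j}+z_{1j}$. The function $\phi(t)=\frac1nI(w;\sqrt t\,w+z_1^n)$ is concave [19], and $R_2=\phi(1)$. Put $\delta=\bar R-R_1\in[0,\bar R]$. Let $g$ be i.i.d. $\mathcal{CN}(0,I+Q)$ and independent of $w$. From (2) and $nR_1\le I(x_1^n;u)$,

$$D(u\|g)\le h(g)-h(u)\le n\delta.$$

Propositions 1 and 2 of [18], combined with Talagrand's inequality as in [18, (48)], give the following bound. If $u$ and the white Gaussian vector $g$ are independent of $w'$, and all three have second moments $O(n)$, then $h(u+w')-h(g+w')\le O\big(\sqrt{nD(u\|g)}\big)$. Applying this after whitening by $(I+Q)^{-1/2}$ gives

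$$\begin{aligned}R_1&\le\tfrac1n\big[h(g+\sqrt s\,w)-h(z_1^n+\sqrt s\,w)\big]+c_1\sqrt\delta\\&\le\bar R+\phi\Big(\frac s{1+\lambda_m(Q)}\Big)-\phi(s)+c_1\sqrt\delta.\end{aligned}$$

Thus $\phi(s)-\phi(s/(1+\lambda_m(Q)))\le\delta+c_1\sqrt\delta$. Since $\lambda_m(Q)>0$ and $\delta\le\bar R$, concavity yields $\phi(1)-\phi(s)\le c_2(1-s)\sqrt\delta$. The maximum-entropy bound gives $R_1\le\log|I+Q+sX|-\phi(s)$. Hence

$$\begin{aligned}R_1+\mu R_2&\le(1-\mu)(\bar R-\delta)+\mu\log|I+Q+sX|+\mu c_2(1-s)\sqrt\delta\\&\le(1-\mu)\bar R+\mu\log|I+Q+sX|+\frac{\mu^2c_2^2(1-s)^2}{4(1-\mu)}.\end{aligned}$$

At $s=1$ the last expression equals (22), and its derivative there is positive because $X\succ0$. It is therefore smaller than (22) for $s<1$ close to 1. ∎

## IV. NUMERICAL EXAMPLES

*Example 1:* Let $H_1=H_2=I_2$, with total powers $P_1=1$ and $P_2=4$. For $F=\operatorname{diag}(0.3,0.9)$, the sum-rate capacity is $2.8138$ [1, Example 2]. By Theorem 2, its minimum over all $F$ is $2\log3.5=2.5055$.

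*Example 2:* Let $H_1=\operatorname{diag}(4,1)$ and $H_2=2I_2$, with total powers $P_1=P_2=1$. For $\mu=1$, the maximum in (7) is at $p=(1,0)$ and $q=(0,1)$. The worst-case sum-rate capacity is $\log85=4.44$, attained at $F=2I_2$.

To achieve this rate for any $F$, receiver 1 uses its first antenna, and transmitter 2 sends in the null space of the first row of $F$. By comparison, the interference-free sum rate is $5.03$, while time division between the users with power control gives only $3.48$.

*Example 3:* For scalar channels, time division achieves (8) even if a second cross link is present. This fails with several antennas. Let user 1 have one antenna at each end and user 2 have two, with $\bar S_1=1$ and $\bar S_2=I_2$. Write $x_2=(x_a,x_b)$ and $y_2=(y_a,y_b)$, and consider

$$y_1=100x_1+10x_a+z_1,\qquad y_a=10x_a+z_a,\qquad y_b=10x_b+10x_1+z_b.$$

With these direct links and any single cross link, (8) guarantees the sum rate $\log10101+\log101=13.84$.

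With both cross links, give receiver 1 the side information $s_1=10x_1+z_b$, as in [6]. The entropies of $s_1^n$ and $10x_a^n+z_1^n$ cancel in the Fano bound, leaving

$$n(R_1+R_2)\le h(y_1^n|s_1^n)+h(y_b^n)-2n\log(\pi e)+o(n).$$

Both $y_1-10s_1$ and $y_b$ have average variance at most $201$. The sum-rate capacity is therefore at most $2\log201=10.61$.

## V. CONCLUSION

For fixed direct links and channel knowledge at all terminals, the worst cross channel of a MIMO ZIC leaves exactly the weighted sum rate of a rotated MAC, provided that the interfering user has at least equal weight. The worst matrix is explicit under total-power and covariance constraints. The minimum for weights that favor the other user, and the minimum over two cross links, are not determined here. Theorem 4 and Example 3 show that both can lie strictly below the MAC value.
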